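\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools,booktabs,geometry}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\load}{load}

\title{The cost of reusing pivot orders in column-dropping preconditioners for regularized interior point methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
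\maketitle

\begin{abstract}
Preconditioners that drop columns of the constraint matrix change their sparsity pattern as an interior point method proceeds. We determine, up to absolute constants, how much is lost in the worst case when $T$ such preconditioners share $r$ pivot orders, using diagonal pivots and counting costs symbolically. The total size of the factors grows by a factor of order $\lceil T/r\rceil^2$, and the total factorization work by a factor of order $\lceil T/r\rceil^3$. If dropped columns never return, the same holds with $1+\lfloor\log_2T\rfloor$ in place of $T$. The lower bounds are attained on central paths of linear programs, with nearly exact preconditioners, for both the Cholesky and the $LDL^\top$ variant. The upper bounds are independent of the dimension and hold for all patterns, provided that these are known in advance.
\end{abstract}

\section{Introduction}
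This paper concerns the cost of factorizing preconditioners for a sequence of systems
\begin{equation}\label{eq:system}
\begin{bmatrix}-G_t^{-1}&A^\top\\ A&\delta_tI_m\end{bmatrix}
\begin{bmatrix}\Delta x\\ \Delta y\end{bmatrix}
=\begin{bmatrix}\xi_1\\ \xi_2\end{bmatrix},\qquad t=1,\ldots,T,
\end{equation}
where $A\in\mathbb{R}^{m\times n}$, $G_t\succ0$ and $\delta_t>0$. A regularized Interior Point Method (IPM) produces such a sequence when it is applied to
\begin{equation}\label{eq:LP}\tag{LP}
\min_{x\in\mathbb{R}^n}\ c^\top x,\quad\text{s.t.}\quad Ax=b,\ x\ge0 .
\end{equation}
In that case $G_t$ is diagonal, with entries $(\rho_t+z^j/x^j)^{-1}$, where $z$ is the dual slack and $\rho_t>0$ is the primal regularization. The normal equations have the matrix $M_t\coloneqq AG_tA^\top+\delta_tI_m$.

Columns of $A$ with small weight contribute little to $M_t$, and several preconditioners are built by discarding them \cite{BGMPP,GPP,OS}. If $\cR_t$ is the set of retained columns, then Gondzio, Pougkakiotis and Pearson \cite{GPP} factorize one of the matrices
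\begin{equation}\label{eq:prec}
P_t\coloneqq A_t\widehat G_tA_t^\top+\delta_tI_m,\qquad
\widetilde P_t\coloneqq\begin{bmatrix}-\widehat G_t^{-1}&A_t^\top\\ A_t&\delta_tI_m\end{bmatrix},
\end{equation}
where $A_t\coloneqq A^{(:,\cR_t)}$ and $\widehat G_t\coloneqq G_t^{(\cR_t,\cR_t)}$. The first has a Cholesky decomposition. The second is quasi-definite, so it has an $LDL^\top$ decomposition with diagonal $D$ under every pivot order \cite{Vanderbei}. For a barrier parameter $\mu_t\le1$, the dropping rule of Bergamaschi et al.\ \cite[(2.6)]{BGMPP}, on which \cite{GPP} builds, is
\begin{equation}\label{eq:rule}
\cR_t\coloneqq\big\{j:\ G_t^{(j,j)}\ge\vartheta\mu_t\big\},
\end{equation}
with a constant $\vartheta>0$.

An IPM with a direct solver can compute its pivot order once, since the pattern of \eqref{eq:system} is fixed \cite{AGMX}. The patterns in \eqref{eq:prec} are not fixed. In \cite[Section 4.2]{GPP}, repeated reordering is named as one reason why the $LDL^\top$ variant is slower on the Poisson control problems, and it is suggested that a specialized code should reuse one symbolic analysis. In \cite[Section 3.2]{GPP}, on the other hand, it is noted that changes in the retained set work against such reuse. We ask how far this improvement can be taken in a general-purpose solver.

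Pivot orders for a single pattern have been studied extensively. Minimizing fill is NP-hard \cite{Yannakakis}, nested dissection gives provably good orders \cite{AKR,George}, and trade-offs between different measures of cost on one graph are examined in \cite{DS}. For several patterns, the closest published result that we know is due to van den Heuvel and Kierstead \cite[Theorem 1.7]{HK}. In matrix terms, it gives $T$ patterns a common order under which each column of the $t$-th factor has at most $(T+1)h_t^2$ entries, where $h_t$ is the least height of an elimination tree of the $t$-th pattern. This does not compare the memory or the work with their optimal values. For a square grid, $h_t^2$ is already of the order of the dimension.

We allow $r$ pivot orders for the $T$ factorizations, and compare the least possible total cost with the cost obtained when each matrix has its own optimal order. Only diagonal pivots are used, and numerical cancellation is ignored. We call the retained sets \emph{nested} if $\cR_1\supseteq\cdots\supseteq\cR_T$, and we put
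\[T^*\coloneqq1+\lfloor\log_2T\rfloor .\]
Up to absolute constants, the worst-case ratios are as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
Retained sets & Non-zeros in the factors & Factorization work\\
\midrule
Arbitrary & $\lceil T/r\rceil^2$ & $\lceil T/r\rceil^3$\\
Nested & $\lceil T^*/r\rceil^2$ & $\lceil T^*/r\rceil^3$\\
\bottomrule
\end{tabular}
\end{center}

Our main result is the lower bound in each of these four cases (Theorem \ref{thm:main}). It holds for both matrices in \eqref{eq:prec}, at points of the central path of a linear program with at most four non-zeros per column, under the rule \eqref{eq:rule} with any prescribed $\vartheta$ and with $\rho_t=\delta_t=\mu_t$. The spectrum of $P_t^{-1}M_t$ can be made arbitrarily close to $1$, so the loss is not caused by a poor approximation. In one family of examples, each preconditioner has a factor with $O(m)$ non-zeros, whereas every fixed order gives $\Omega(m^2)$ non-zeros on average.

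The lower bounds allow the orders to be chosen with knowledge of the whole sequence. Given such knowledge, we prove matching upper bounds for arbitrary symmetric patterns (Theorems \ref{thm:common} and \ref{thm:upper}). In particular, any two patterns have a common order whose memory and work are within an absolute constant of optimal for each of them.

\paragraph{Notation.} As in \cite{GPP}, superscripts select components of vectors and matrices, and a colon selects all indices. We write $[k]\coloneqq\{1,\ldots,k\}$. For a set $\cZ$ of vertices of a graph, $\partial\cZ$ is the set of vertices outside $\cZ$ that have a neighbour in $\cZ$. The position of $v$ in an order $\pi$ is $\pi(v)$, and an order of a set also acts on its subsets by restriction. The \emph{subdivision} of a graph is obtained by replacing each edge by a path of length two. All constants implied by $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $p\in\{1,2\}$ throughout.

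\paragraph{Structure of the article.} Section \ref{sec:upper} defines the costs and proves the upper bounds. Section \ref{sec:graphs} constructs graphs that cannot share a good order. Section \ref{sec:ipm} makes these graphs appear along a central path and proves the main result. Section \ref{sec:conclusions} concludes.

\section{Shared pivot orders}\label{sec:upper}
We first express the cost of a factorization in terms of graphs. The graph of $P_t$ has the rows of $A$ as vertices, two rows being adjacent if some retained column has non-zeros in both. The graph of $\widetilde P_t$ has the rows and the retained columns as vertices, with an edge for each non-zero of $A_t$.

Let $H$ be any graph and $\pi$ an order of its vertices. In the subgraph induced by $v$ and the vertices before it, let $\cC(v)$ be the component containing $v$, and set
\[\cS(v)\coloneqq\{v\}\cup\partial\cC(v),\qquad f_p(H,\pi)\coloneqq\sum_v|\cS(v)|^p,\]
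where $\partial$ is taken in $H$. We attach the order as a subscript when needed. All vertices of $\partial\cC(v)$ come after $v$. By the fill-path theorem \cite{RTL}, $\cS(v)$ is the structure of column $v$ of the triangular factor. Thus $f_1$ counts the non-zeros of the factor, and $f_2$ is the usual measure of factorization work. We use three standard properties (see also \cite{Liu}).
\begin{itemize}
\item[(P1)] If $H'$ is a subgraph of $H$, then $f_p(H',\pi)\le f_p(H,\pi)$, since passing to $H'$ can only shrink each $\cS(v)$.
\item[(P2)] If $u\in\cS(v)$, then $\cC(v)\subseteq\cC(u)$, so $\cS(u)$ contains every element of $\cS(v)$ that comes after $u$. Hence
\[\sum_{u\in\cS(v)}|\cS(u)|^p\ge\sum_{j=1}^{|\cS(v)|}j^p\ge\frac{|\cS(v)|^{p+1}}{p+1}.\]
\item[(P3)] In the \emph{elimination forest}, the parent of $v$ is the first element of $\partial\cC(v)$, if there is one. By (P2), the nodes $v$ for which $\cS(v)$ contains a given vertex form a subtree. Moreover, both ends of an edge lie in $\cS(v)$, where $v$ is the earlier end.
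\end{itemize}

Consider now a sequence of non-empty graphs $H_1,\ldots,H_T$, whose vertex sets may overlap in any way. The quantity studied in this paper is
\begin{equation}\label{eq:price}
\Pi_{p,r}\coloneqq
\frac{\displaystyle\min_{\pi_1,\ldots,\pi_r}\ \sum_{t=1}^T\ \min_{j\in[r]}f_p(H_t,\pi_j)}
{\displaystyle\sum_{t=1}^T\ \min_\sigma f_p(H_t,\sigma)}\ \ge1,
\end{equation}
where $\pi_1,\ldots,\pi_r$ are orders of the union of the vertex sets. This model is favourable to reuse. Each iteration may select the best of the $r$ stored orders, and it pays only for the fill caused by its own pattern.

\subsection{A protection-based ordering}
To build a common order, we let each graph protect a small fraction of the remaining vertices, and we eliminate a vertex that no graph protects. The idea of combining strategies that each tolerate choices made for the other graphs is that of \cite[Section 3]{HK}, where a different game is played. The tree partition used below is a variant of the restricted partitions of Frederickson \cite{Frederickson}.

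Fix a graph $H$ and a reference order $\sigma$. Let
\[\omega(v)\coloneqq\max\big\{|\cS_\sigma(u)|:\ v\in\cS_\sigma(u)\big\},\]
and list these numbers as $\omega_1\ge\omega_2\ge\cdots$. Then
\begin{equation}\label{eq:omega}
\sum_j\omega_j^p\le(p+1)f_p(H,\sigma).
\end{equation}
To see this, count the $(p+1)$-tuples of vertices, repetitions allowed, that are contained in some set $\cS_\sigma(u)$. At least $\omega(v)^p$ of them begin with $v$. By (P2), a tuple whose earliest vertex is $u$ is contained in $\cS_\sigma(u)$, so there are at most $(p+1)|\cS_\sigma(u)|^p$ such tuples.

\begin{lemma}\label{lem:protect}
Let $T\ge1$ be an integer, and let the vertices of $H$ be eliminated one at a time. There is a rule that protects fewer than $s/T$ vertices whenever $s\ge1$ vertices remain, and that has the following property. If an unprotected vertex is eliminated at every step, then, in the resulting order $\pi$, the vertex $v$ eliminated when $s$ vertices remain satisfies
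\[|\cS_\pi(v)|\le18\,T\,\omega_{\lceil s/(2T)\rceil}.\]
\end{lemma}
\begin{proof}
Start from the elimination forest of $\sigma$, and give node $u$ the \emph{bag} $\cS_\sigma(u)$. Join the roots to a new node with an empty bag. Attach to each node $u$ of the forest a new leaf with bag $\{u\}$, called the \emph{home} of $u$. Finally, replace each node of degree above three by a path of nodes with the same bag, one for each incident edge. We obtain a tree $\cT$ of maximum degree at most three. By (P3), the nodes whose bags contain $u$ form a subtree $\cT_u$, and $\cT_u$ meets $\cT_{u'}$ whenever $uu'$ is an edge of $H$. Every bag of $\cT_u$ has at most $\omega(u)$ elements.

\textbf{The rule.} When $s$ vertices remain, put
\[h\coloneqq\omega_{\lceil s/(2T)\rceil},\qquad\lambda\coloneqq6Th .\]
Neither number decreases as the elimination proceeds. We maintain a set of \emph{cut} edges of $\cT$, which divide it into connected \emph{pieces}. For a piece $\cP$, let $\deg(\cP)$ be the number of incident cut edges, and let $\load(\cP)$ be the number of remaining vertices with home in $\cP$. We maintain the inequality
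\begin{equation}\label{eq:invariant}
\load(\cP)\le\big(3-\deg(\cP)\big)\lambda .
\end{equation}
Initially all edges are cut, and \eqref{eq:invariant} holds. The inequality implies $\deg(\cP)\le3$, so it remains true when a load decreases or $\lambda$ increases.

Write $e(\cP)\coloneqq\load(\cP)+(\deg(\cP)-2)\lambda$. Then \eqref{eq:invariant} says that $e(\cP)\le\lambda$, and $e$ is additive when two adjacent pieces are merged. Before each elimination, we merge adjacent pieces with $e(\cP)+e(\cP')\le\lambda$ for as long as possible. We then protect each vertex $u$ with $\omega(u)>h$, and each vertex $u$ for which $\cT_u$ contains a cut edge. The protected set can only shrink over time.

\textbf{The number of protected vertices.} Suppose that $q\ge1$ cut edges are left after merging. Adjacent pieces satisfy $e(\cP)+e(\cP')>\lambda$, and therefore every piece has $e(\cP)>0$. Summing over the cut edges, and using the fact that there are $q+1$ pieces, gives
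\[q\lambda<3\sum_{\cP}e(\cP)=3(s-2\lambda).\]
Hence $qh\le s/(2T)$, which is also true if $q=0$. For a given cut edge, at most $h$ vertices $u$ with $\omega(u)\le h$ have that edge in $\cT_u$, because they all lie in one bag. At most $\lceil s/(2T)\rceil-1<s/(2T)$ vertices have $\omega(u)>h$. In total, fewer than $s/T$ vertices are protected.

\textbf{The column count.} Let $v$ be the vertex eliminated next. Each vertex of $\cC_\pi(v)$ was unprotected when it was chosen, and so is unprotected now. Since $\cC_\pi(v)$ is connected, the union $\cT'$ of the trees $\cT_u$, $u\in\cC_\pi(v)$, is a subtree of a single piece $\cP$. All bags of $\cT'$ have at most $h$ elements.

Every $u\in\cS_\pi(v)$ is a remaining vertex and occurs in a bag of $\cT'$. At most $\load(\cP)$ of these vertices have their home in $\cP$. If the home of $u$ lies beyond a cut edge incident to $\cP$, then $\cT_u$ contains the node of $\cT'$ nearest to that edge. Each such edge therefore accounts for at most $h$ vertices. By \eqref{eq:invariant},
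\[|\cS_\pi(v)|\le\load(\cP)+\deg(\cP)\,h\le3\lambda=18Th. \qedhere\]
\end{proof}

Let $K_p\coloneqq2(p+1)18^p$. Running the rule on all graphs at once gives the following result.

\begin{theorem}\label{thm:common}
Given graphs $H_1,\ldots,H_T$ and an order $\sigma_t$ for each $H_t$, one can compute in polynomial time an order $\pi$ of the union of their vertex sets such that
\[f_p(H_t,\pi)\le K_p\,T^{p+1}f_p(H_t,\sigma_t)\qquad\text{for all }t\in[T],\ p\in\{1,2\}.\]
\end{theorem}
\begin{proof}
Apply the rule of Lemma \ref{lem:protect} to each $H_t$, with reference order $\sigma_t$. If $s\ge1$ vertices of the union remain, then each graph protects fewer than $s/T$ of them. Some remaining vertex is thus unprotected in all graphs, and we eliminate it from every graph that contains it. This defines $\pi$, in polynomial time. For a fixed $t$, each value of $\lceil s/(2T)\rceil$ arises from at most $2T$ values of $s$. Hence
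\[f_p(H_t,\pi)\le(18T)^p\cdot2T\sum_j\omega_j^p,\]
and \eqref{eq:omega} completes the proof.
\end{proof}

\begin{remark}
It matters that only the order is shared, and not the structure of the factor. The horizontal edges of a square grid with $m$ vertices form a graph with optimal work $O(m)$, and so do the vertical edges. Their union has treewidth $\sqrt m$, so by (P2) and (P3) it requires work $\Omega(m^{3/2})$. A factor structure that covers both patterns therefore loses an unbounded factor already for $T=2$.
\end{remark}

\subsection{Several analyses}
We next allow $r$ orders. In the following theorem, each of them is used on a run of consecutive iterations.

\begin{theorem}\label{thm:upper}
Every sequence $H_1,\ldots,H_T$ satisfies
\[\Pi_{p,r}\le K_p\lceil T/r\rceil^{p+1}.\]
If each $H_{t+1}$ is a subgraph of $H_t$, as is the case for nested retained sets, then also
\[\Pi_{p,r}\le2K_p\lceil T^*/r\rceil^{p+1}.\]
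\end{theorem}
\begin{proof}
For the first bound, divide $[T]$ into at most $r$ runs of length at most $\lceil T/r\rceil$. Apply Theorem \ref{thm:common} to each run, with optimal reference orders.

For the second bound, let $\phi_t\coloneqq\min_\sigma f_p(H_t,\sigma)$. By (P1), this sequence is non-increasing. Thus $2^{j-1}\phi_{2^j}\le\sum_{2^{j-1}<t\le2^j}\phi_t$ for $1\le j<T^*$, and
\begin{equation}\label{eq:condensation}
\sum_{j=0}^{T^*-1}2^j\phi_{2^j}\le2\sum_{t=1}^T\phi_t .
\end{equation}
Divide the $T^*$ graphs $H_1,H_2,H_4,\ldots$ into at most $r$ runs of length at most $\lceil T^*/r\rceil$, and apply Theorem \ref{thm:common} to each run. For $2^j\le t<2^{j+1}$, use the order assigned to $H_{2^j}$. By (P1), its cost on $H_t$ is at most $K_p\lceil T^*/r\rceil^{p+1}\phi_{2^j}$. The bound now follows from \eqref{eq:condensation}.
\end{proof}

\begin{remark}\label{rem:doubling}
The orders in Theorem \ref{thm:upper} depend on future patterns. For nested sets there is also a simple strategy that does not: compute an optimal order for the current pattern at iterations $1,2,4,8,\ldots$. By \eqref{eq:condensation}, this uses $T^*$ analyses and at most doubles the total cost. Theorem \ref{thm:main} will show that any strategy whose worst-case loss is bounded independently of $T$ needs a number of analyses proportional to $T^*$, even if it knows the future.
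\end{remark}

\section{Conflicting sparsity patterns}\label{sec:graphs}
We now construct $k$ graphs on a vertex set made of $k$ layers. The $i$-th graph is cheap to factorize when layer $i$ is eliminated last. We show that no interleaving of the layers is a good compromise.

\subsection{A layered construction}\label{sec:layers}
The layers are linked by sparse graphs with the following property. It is a standard fact about expanders (see \cite{HLW}), and a short proof is given in Appendix \ref{app:expander}.

\begin{lemma}\label{lem:expander}
Let $d\coloneqq140$. For every positive multiple $w$ of $8$, there is a graph $\Gamma_w$ with $w$ vertices and maximum degree at most $d$, in which any two disjoint sets of $w/8$ vertices are joined by an edge.
\end{lemma}

Fix $k\ge1$ and powers of two
\[16k\le w_1\le\cdots\le w_k\eqqcolon W .\]
Let $\cV\coloneqq[k]\times[W]$, and call $\{i\}\times[W]$ \emph{layer} $i$. For each $i$, divide $[W]$ into consecutive intervals of length $w_i$, called \emph{$i$-blocks}, and place a copy of $\Gamma_{w_i}$ on each of them. We write $a\sim_ia'$ if $a$ and $a'$ are adjacent in one of these copies. The edge set $\cE_i$ joins
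\begin{itemize}
\item $(i,a)$ to $(i,a')$, whenever $a\ne a'$ lie in the same $i$-block;
\item $(i,a)$ to $(j,a')$, whenever $j\ne i$ and $a\sim_ia'$.
\end{itemize}
Every edge of $\cE_i$ has an end in layer $i$, and the second coordinates of its ends lie in one $i$-block. Furthermore,
\begin{equation}\label{eq:edges}
|\cV|+|\cE_i|\le kW+\tfrac12Ww_i+dkW=O(Ww_i).
\end{equation}

\subsection{A lower bound for common orders}
In the graph of $\widetilde P_t$, a column is itself a vertex, and it may be eliminated at any time. We therefore treat subdivisions as well. We also allow a few deletions, in order to cover the additional sparsifications of \cite{GPP} (see Remark \ref{rem:extra}).

\begin{theorem}\label{thm:conflict}
Let $\cI\subseteq[k]$ have $\kappa\ge1$ elements. For each $i\in\cI$, let $F_i$ be obtained from the graph $(\cV,\cE_i)$ by deleting at most $w_1/16$ vertices and edges in total, or let it be the subdivision of such a graph. Then every order $\pi$ of a set containing $\cV$ and all subdividing vertices satisfies
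\[\sum_{i\in\cI}\frac{f_p(F_i,\pi)}{Ww_i^p}\ge\gamma_1\kappa^{p+2},\qquad\gamma_1\coloneqq\frac{1}{6\cdot256^3}.\]
\end{theorem}
\begin{proof}
For $a\in[W]$, call the last $\lceil\kappa/8\rceil$ elements of $\cI\times\{a\}$ \emph{late}, and let $\tau(a)$ be the position of the first of them. Call $(i,a)\in\cI\times\{a\}$ \emph{early} if its position is at most $\tau(a)$. (One element is both early and late.) For each $a$, fewer than $\kappa/8$ elements are not early.

A pair $(i,\cY)$, with $i\in\cI$ and $\cY$ an $i$-block, is \emph{good} if at most $w_i/4$ elements of $\{i\}\times\cY$ are not early. The sum of $w_i$ over all pairs is $\kappa W$. Over the pairs that are not good, it is at most $4\cdot\kappa W/8$. Hence
\begin{equation}\label{eq:good}
\sum_{(i,\cY)\text{ good}}w_i\ge\frac{\kappa W}{2}.
\end{equation}

Fix a good pair and write $w=w_i$. Let $\cY^-$ be the half of $\cY$ with the smaller values of $\tau$, let $\cY^+$ be the other half, and put $\tau^*\coloneqq\max_{a\in\cY^-}\tau(a)$. There are at least $w/4$ indices $a\in\cY^-$ for which $(i,a)$ is early. By Lemma \ref{lem:expander}, a maximal matching in the copy of $\Gamma_w$ between these indices and $\cY^+$ has at least $w/8$ edges. Each matched pair $(a,a')$ gives a star in $\cE_i$, whose centre is $(i,a)$ and whose leaves are the late elements of $\cI\times\{a'\}$. These stars are vertex-disjoint, and their centres are pairwise adjacent.

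For each deleted vertex or edge that belongs to a star, discard that star. For each deleted edge between two centres, discard one of the two stars. Let $\cU$ be the set of surviving centres, and let $u\coloneqq|\cU|$. Then
\[u\ge w/16\ge\kappa .\]
Each centre has position at most $\tau^*$. It has at least $\kappa/8$ leaves, all of which have positions above $\tau^*$.

We claim that the component of $F_i$ containing $\cU$ has a vertex $v$ with
\begin{equation}\label{eq:large}
|\cS(v)|\ge\frac{\kappa u}{16}\ge\frac{\kappa w}{256}.
\end{equation}
If $F_i$ is not subdivided, let $v$ be the last element of $\cU$. Then $\cC(v)\supseteq\cU$, and all leaves of surviving stars lie in $\partial\cC(v)$, which proves the claim. If $F_i$ is subdivided, let $v$ be the first vertex with $|\cC(v)\cap\cU|>u/2$. Such a vertex exists, because the last vertex of the component has this property. There are two cases.

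\textbf{Case 1:} $\pi(v)\le\tau^*$. Consider the paths of length two from the centres in $\cC(v)$ to their leaves. There are more than $\kappa u/16$ of them, and they are disjoint apart from the centres. Each starts in $\cC(v)$ and ends outside it, so it contains a vertex of $\partial\cC(v)$. This gives \eqref{eq:large}.

\textbf{Case 2:} $\pi(v)>\tau^*$. Now $\cS(v)\cap\cU=\emptyset$. Each component of $\cC(v)\setminus\{v\}$ equals $\cC(v')$ for an earlier vertex $v'$, so it contains at most $u/2$ elements of $\cU$. Together, these components contain more than $u/2$ of them. We can therefore find a union $\cZ$ of components with
\[u/4\le|\cZ\cap\cU|\le u/2 .\]
Indeed, either one component suffices, or each has fewer than $u/4$ centres and we add components until $u/4$ is reached. Note that $\partial\cZ\subseteq\cS(v)$. Take a centre in $\cZ$, a centre outside $\cZ$, and the vertex that subdivides the edge between them. This vertex is not in $\cZ$, since otherwise the second centre would lie in $\partial\cZ\subseteq\cS(v)$. It therefore belongs to $\partial\cZ$. Hence $|\cS(v)|\ge(u/4)(u/2)\ge\kappa u/8$, and the claim is proved.

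For a fixed $i$, different blocks give different components of $F_i$, and thus disjoint sets $\cS(v)$. Combining (P2), \eqref{eq:large} and \eqref{eq:good}, we obtain
\[\sum_{i\in\cI}\frac{f_p(F_i,\pi)}{Ww_i^p}
\ge\sum_{(i,\cY)\text{ good}}\frac{(\kappa w_i/256)^{p+1}}{(p+1)Ww_i^p}
\ge\frac{\kappa^{p+2}}{2(p+1)256^{p+1}}\ge\gamma_1\kappa^{p+2}. \qedhere\]
\end{proof}

\section{Regularized IPMs: worst-case examples}\label{sec:ipm}
The retained sets of an IPM are determined by the problem, so it remains to show that the graphs of Section \ref{sec:graphs} can occur. We say that a problem \eqref{eq:LP} has a \emph{$(\vartheta,\epsilon)$-run} $\cR_1,\ldots,\cR_T$ if there are barrier parameters with $\mu_1\le1$ and $\mu_{t+1}=\mu_t/10$ for which the following holds. At the point of the central path with parameter $\mu_t$, and with $\rho_t=\delta_t=\mu_t$, the rule \eqref{eq:rule} selects $\cR_t$, and all eigenvalues of $P_t^{-1}M_t$ lie in $[1,1+\epsilon]$.

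\subsection{Linear programs with prescribed retained columns}\label{sec:lp}
Let $\cV,\cE_1,\ldots,\cE_k$ be as in Section \ref{sec:layers}, and choose integers $1\le\alpha_i\le\beta_i\le T$. We call $i$ \emph{active} at iteration $t$ if $\alpha_i\le t\le\beta_i$, and we assume that some index is active at every iteration. Put $N_i\coloneqq2|\cV|+2|\cE_i|\ge32$. The construction uses an integer $\Lambda\ge2$ and the numbers $\mu_t\coloneqq10^{-t}\mu_0$, where $0<\mu_0\le1/(\Lambda\max_iN_i)$.

We describe the dual problem, which maximizes $b^\top y$ subject to $z=c-A^\top y\ge0$. Rows of $A$ correspond to dual variables, and a column is specified by its slack. There is a variable $y^v$ for each $v\in\cV$, and there are two \emph{switches} $\eta_i^-,\eta_i^+$ for each $i\in[k]$. With the abbreviation
\[\zeta_i\coloneqq1+\Lambda\big(1+\eta_i^--\eta_i^+\big),\]
the columns associated with $i$ are the following.
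\begin{itemize}
\item \emph{Group} $i$ consists of $N_i$ columns, with slacks $\zeta_i\pm y^v$ for $v\in\cV$, and $\zeta_i\pm(y^u-y^v)$ for $uv\in\cE_i$.
\item Each $\eta\in\{\eta_i^-,\eta_i^+\}$ has two \emph{bound} columns, with slacks $\eta$ and $1-\eta$.
\item Each $\eta\in\{\eta_i^-,\eta_i^+\}$ has $6\Lambda N_i$ \emph{redundant} columns, all with slack $\Lambda(1+\eta)$.
\end{itemize}
The dual objective is
\[b^\top y\coloneqq-\Lambda\sum_{i=1}^kN_i\big(\mu_{\alpha_i-1}\,\eta_i^-+\mu_{\beta_i}\,\eta_i^+\big).\]
Every column has at most four non-zeros. Steering a central path by repeated redundant constraints is a device of Deza et al.\ \cite{DNPT}.

\begin{theorem}\label{thm:path}
Let $\vartheta,\epsilon>0$. For suitable $\Lambda$ and $\mu_0$, and after $c$ is multiplied by a positive number, this problem has a $(\vartheta,\epsilon)$-run in which $\cR_t$ consists exactly of the bound columns and the groups active at iteration $t$.
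\end{theorem}
\begin{proof}
We first treat $\vartheta=1/2$, leaving $c$ unscaled. The dual feasible set is bounded and contains a point with $z>0$. Hence $A$ has full row rank, and for each $\mu>0$ the function $b^\top y+\mu\sum_j\ln z^j$ has a unique maximizer. Together with $x^j=\mu/z^j$, this is the point of the central path. The function is unchanged when all $y^v$ change sign, so $y^v=0$ for $v\in\cV$. All columns of group $i$ thus have slack $\zeta_i$.

\textbf{The retained columns.} Let $\mu=\mu_t$. Take $(\eta,l)=(\eta_i^-,\alpha_i-1)$ or $(\eta,l)=(\eta_i^+,\beta_i)$. Stationarity with respect to $\eta$ reads
\[\frac1{1-\eta}-\frac1\eta=\Lambda N_i\left(\frac6{1+\eta}\pm\frac1{\zeta_i}-\frac{\mu_l}{\mu_t}\right),\]
with the plus sign for $\eta_i^-$. All switches lie in $(0,1)$, so $\zeta_i>1$, and the first two terms in the parentheses have their sum in $(2,7)$. The right-hand side is therefore at least $\Lambda N_i$ if $t\le l$, and at most $-3\Lambda N_i$ if $t>l$. It follows that
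\begin{equation}\label{eq:switch}
1-\eta\le\frac1{\Lambda N_i}\quad\text{if }t\le l,\qquad\quad\eta\le\frac1{\Lambda N_i}\quad\text{if }t>l .
\end{equation}
If $i$ is active, this gives $\zeta_i\le1+2/N_i\le17/16$. If $t<\alpha_i$, then $\zeta_i\ge1+\Lambda\eta_i^-\ge\Lambda$. If $t>\beta_i$, then $\zeta_i\ge1+\Lambda(1-\eta_i^+)\ge\Lambda$. Bound columns have slack below $1$, and redundant columns have slack above $\Lambda$. Since
\begin{equation}\label{eq:weights}
G_t^{(j,j)}=\frac{\mu}{\mu^2+(z^j)^2}
\end{equation}
and $\mu\le1/64$, the bound columns and the active groups have weights above $\mu/2$. All other columns have weights at most $\mu/\Lambda^2\le\mu/4$. Thus $\cR_t$ is as stated.

\textbf{The spectrum.} Let $g\in\mathbb{R}^m$ have the part $g_0$ on $\cV$, and the part $g_i=(g_i^-,g_i^+)$ on the two switches of $i$. Consider a pair of columns with slacks $\zeta_i\pm\psi(y)$, where $\psi(y)$ is $y^v$ or $y^u-y^v$. Its contribution to $g^\top M_tg$ is the common weight of the two columns, multiplied by
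\[2\psi(g_0)^2+2\Lambda^2(g_i^--g_i^+)^2 .\]
By \eqref{eq:switch}, \eqref{eq:weights} and the bound on $\mu_0$, each switch of $i$ has a bound column of weight at least $\mu\Lambda^2N_i^2/2$. Using these columns, and the pairs $\zeta_i\pm y^v$ of one active group, we find
\[g^\top P_tg\ge\mu\|g_0\|^2+\frac{\mu\Lambda^2}2\sum_{i=1}^kN_i^2\|g_i\|^2 .\]
The dropped columns have weights at most $\mu/\Lambda^2$, and $\psi(g_0)^2\le2\|g_0\|^2$. Hence
\[0\le g^\top(M_t-P_t)g\le\mu\sum_{i=1}^k\left(\frac{2N_i}{\Lambda^2}\|g_0\|^2+(2+6\Lambda)N_i\|g_i\|^2\right).\]
All eigenvalues of $P_t^{-1}M_t$ therefore lie between $1$ and
\[1+\max\Big\{\frac2{\Lambda^2}\sum_iN_i,\ \frac{16}{\Lambda\min_iN_i}\Big\}.\]
The numbers $N_i$ do not depend on $\Lambda$, so this is at most $1+\epsilon$ for large $\Lambda$.

\textbf{Other thresholds.} For general $\vartheta$, multiply $c$ by $\nu\coloneqq(2\vartheta)^{-1/2}$, and take $\mu_0\le1/\nu$ as well. The central point $(x,y,z)$ with parameter $\mu_t$ becomes the central point $(x,\nu y,\nu z)$ with parameter $\nu\mu_t$. By \eqref{eq:weights}, all weights are divided by $\nu$, and $G_t^{(j,j)}/\nu\ge\vartheta\nu\mu_t$ is equivalent to $G_t^{(j,j)}\ge\mu_t/2$. The retained sets are unchanged. So is the spectral estimate, because it made no use of the term $\delta_tI_m$.
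\end{proof}

Next, we check that these preconditioners are cheap when each has its own order.

\begin{lemma}\label{lem:cheap}
There is an absolute constant $\gamma_2$ with the following property. Suppose that the indices active at iteration $t$ form an interval $\cJ$ with largest element $i$, and that $w_j=2^{j-i}w_i$ for $j\in\cJ$. If $H_t$ is the graph of $P_t$ or of $\widetilde P_t$, then
\[\min_\sigma f_p(H_t,\sigma)\le\gamma_2Ww_i^p .\]
\end{lemma}
\begin{proof}
For $\widetilde P_t$, eliminate the retained columns first. By \eqref{eq:edges}, there are $4k+\sum_{j\in\cJ}N_j=O(Ww_i)$ of them, and each has $|\cS(v)|\le5$. The sets $\cS(v)$ of the rows are then the same as in the graph of $P_t$, so it suffices to treat that graph. Its edges are those of $\cE_j$, $j\in\cJ$, together with edges at the switches of the active indices. We eliminate the layers outside $\cJ$ first, then the layers in $\cJ$ in increasing order, and finally the switches.

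The vertices in layers outside $\cJ$ are pairwise non-adjacent, and each has at most $(d+2)|\cJ|$ neighbours. They contribute $O(kW|\cJ|^p)$. This is $O(Ww_i^p)$, since $w_i\ge2^{|\cJ|-1}w_1\ge k|\cJ|$. The switches contribute at most $(2k)^{p+1}=O(Ww_i^p)$.

Now let $v=(j,a)$ with $j\in\cJ$, and let $\cY$ be the $j$-block containing $a$. An edge of $\cE_l$, where $l\in\cJ$, has an end in layer $l$. If neither of its ends comes after $v$, then $l\le j$, so the edge stays within a $j$-block. Hence $\cC(v)\subseteq[k]\times\cY$. Apart from switches, $\cS(v)$ meets only the layers $j,\ldots,i$. If $(l,a')\in\cS(v)$ and $a'\notin\cY$, then $l>j$ and this vertex is reached from $\cC(v)$ by an edge of $\cE_l$ between different layers. In that case $a'\sim_la''$ for some $a''\in\cY$. Therefore
\[|\cS(v)|\le(d+1)(i-j+1)w_j+2k=O\big((i-j+1)2^{j-i}w_i\big).\]
Each layer has $W$ vertices, and $\sum_{l\ge0}(l+1)^p2^{-lp}$ converges. The layers in $\cJ$ thus contribute $O(Ww_i^p)$ as well.
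\end{proof}

\subsection{Arbitrary and nested retained sets}
We can now show that both bounds of Theorem \ref{thm:upper} are attained, up to constants, by the preconditioners \eqref{eq:prec}.

\begin{theorem}\label{thm:main}
There is an absolute constant $\gamma>0$ such that the following holds for all $T\ge1$, $p\in\{1,2\}$ and $\vartheta,\epsilon>0$.
\begin{itemize}
\item[\textnormal{(i)}] Some problem \eqref{eq:LP} has a $(\vartheta,\epsilon)$-run of length $T$ with
\[\Pi_{p,r}\ge\gamma\lceil T/r\rceil^{p+1}\qquad\text{for all }r\ge1 .\]
\item[\textnormal{(ii)}] Some problem \eqref{eq:LP} has a $(\vartheta,\epsilon)$-run $\cR_1\supseteq\cdots\supseteq\cR_T$ with
\[\Pi_{p,r}\ge\gamma\lceil T^*/r\rceil^{p+1}\qquad\text{for all }r\ge1 .\]
\end{itemize}
In each case, $A$ has at most four non-zeros per column, and the bound holds both for the graphs of $P_1,\ldots,P_T$ and for the graphs of $\widetilde P_1,\ldots,\widetilde P_T$.
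\end{theorem}
\begin{proof}
We apply Theorem \ref{thm:path} with two choices of parameters. In both, $w_1$ is any power of two with $w_1\ge16k$. Let $T_i$ be the number of iterations at which $i$ is the largest active index.

For (i), take $k=T$, $w_1=\cdots=w_k$ and $\alpha_i=\beta_i=i$. Then $T_i=1$.

For (ii), take
\[k=1+\Big\lfloor\frac{\log_2T}p\Big\rfloor\ge\frac{T^*}2,\qquad w_i=2^{i-1}w_1,\qquad\alpha_i=1,\qquad\beta_i=\Big\lfloor\frac T{2^{p(i-1)}}\Big\rfloor\ge1 .\]
The active indices always form an interval $\{1,\ldots,i\}$, and the retained sets are nested. With $\beta_{k+1}\coloneqq0$ we have $\beta_{i+1}\le\beta_i/2$. Hence $T_i=\beta_i-\beta_{i+1}$ lies between $\frac14T2^{-p(i-1)}$ and $T2^{-p(i-1)}$.

In both cases, there is thus a number $\theta>0$ such that
\[\theta/4\le T_iw_i^p\le\theta\qquad\text{for all }i\in[k].\]
By Lemma \ref{lem:cheap}, the denominator of \eqref{eq:price} is at most $\gamma_2kW\theta$.

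For the numerator, let $F_i$ be $(\cV,\cE_i)$ if we are considering the matrices $P_t$. For the matrices $\widetilde P_t$, let $F_i$ be the subdivision of this graph, in which each edge is subdivided by one of its two columns in group $i$. Whenever $i$ is active, $F_i$ is a subgraph of the graph being factorized. Given orders $\pi_1,\ldots,\pi_r$, assign each $i\in[k]$ to an order that minimizes $f_p(F_i,\pi_j)$, and let $\kappa_j$ be the number of indices assigned to $\pi_j$. By (P1), Theorem \ref{thm:conflict} and convexity, the total cost is at least
\[\sum_{i=1}^kT_i\min_jf_p(F_i,\pi_j)\ge\frac{\gamma_1W\theta}4\sum_{j=1}^r\kappa_j^{p+2}\ge\frac{\gamma_1W\theta}4\,k\Big(\frac kr\Big)^{p+1}.\]
Consequently,
\[\Pi_{p,r}\ge\max\Big\{1,\ \frac{\gamma_1}{4\gamma_2}\Big(\frac kr\Big)^{p+1}\Big\}.\]
Both statements follow, since $\lceil s\rceil\le2\max\{1,s\}$ for $s>0$.
\end{proof}

\begin{remark}
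In part (i) we may choose $16T\le W<32T$. The number of rows is then $m=T(W+2)$, which is of order $T^2$. With its own order, each preconditioner has a factor with $O(m)$ non-zeros, computed with work $O(m^{3/2})$. With any single order, the averages over the run are $\Omega(m^2)$ and $\Omega(m^3)$. Up to a constant, a fixed order is therefore no better here than a dense Cholesky decomposition of $M_t$, with no columns dropped.
\end{remark}

\begin{remark}\label{rem:extra}
The Cholesky-based preconditioner of \cite[Section 2.1]{GPP} may drop further columns, and it may decouple selected rows from the others. A bounded number of these operations does not remove the loss. Suppose that at most $q$ columns and rows are treated in this way at each iteration, and choose $w_1\ge16\max\{k,q\}$. If $i$ is active, the resulting graph still contains $(\cV,\cE_i)$ with at most $q$ vertices and edges deleted. For each $i$, take as $F_i$ this subgraph at the cheapest of the $T_i$ iterations, and assign $i$ to the order used there. Theorem \ref{thm:conflict} then gives the same lower bound for the total cost.
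\end{remark}

\begin{remark}
Theorem \ref{thm:main} describes worst-case rates of growth. The constants have not been optimized, the problems contain many repeated columns, and the iterates are taken on the exact central path. The theorem does not predict the loss on the test problems of \cite{GPP}, where reusing an order may well be worthwhile.
\end{remark}

\section{Conclusions}\label{sec:conclusions}
We have determined, up to constants, the worst-case symbolic cost of sharing pivot orders among column-dropping preconditioners. A single order for $T$ iterations can multiply the total size of the factors by a factor of order $T^2$, and the work by a factor of order $T^3$, even when all preconditioners are nearly exact. An order computed from all $T$ patterns need never lose more than this. To keep the worst-case loss bounded, a general-purpose solver needs a number of analyses proportional to $T$. If dropped columns never return, a number proportional to $\log T$ is both necessary and sufficient.

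The rows in our examples have a number of non-zeros that grows with $T$. It would be of interest to find the corresponding rates when every row and every column of $A$ has a bounded number of non-zeros.

\appendix
\section{Proof of Lemma \ref{lem:expander}}\label{app:expander}
Choose $70$ independent, uniformly random permutations of $[w]$. Join each element to its image under each permutation, discarding loops and repeated edges. The maximum degree is at most $140$. Given two disjoint sets of size $w/8$, the probability that one permutation maps no element of the first set into the second is
\[\prod_{j=0}^{w/8-1}\frac{7w/8-j}{w-j}\le\Big(\frac78\Big)^{w/8}.\]
There are at most $3^w$ pairs of disjoint sets. The probability that some pair of the required size is not joined by an edge is therefore at most $\big(3\cdot(7/8)^{70/8}\big)^w<1$. \qed

\end{document}
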